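# Marginal Empirical Likelihood Screening in Additive Models without a Lower Bound on the Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Covariates in an ultrahigh dimensional additive model can be screened by the largest empirical likelihood ratio among their B-spline moments. We determine how much signal this method needs when the design density is not bounded below. Suppose that the response is bounded, the knots are equally spaced, the marginal regressions have Hölder smoothness $d$, and $\ln n\ll\ln p\ll n$. The required $L_1$ signal is of order $(\ln p/n)^{D/(2D+1)}$, where $D=\min(d,d_c)$ and $d_c$ is an explicit function of the spline degree and the integrability of the density. For cubic splines, $d_c=3/2$ over arbitrary designs and $d_c=5$ over bounded densities, and a higher degree improves neither value. The rate is sharp for this statistic: for every number of knot intervals between $4$ and $n/\ln p$, an active covariate whose signal is a small multiple of the rate can be outranked by $\sqrt p$ noise covariates. A multilevel version attains $(\ln p/n)^{d/(2d+1)}$ for every $d>0$ and every design, without knowing either.

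**Keywords:** marginal empirical likelihood; B-splines; sure screening; degenerate design; saturation

**2020 Mathematics Subject Classification:** Primary 62G10; Secondary 62G20, 41A15

## §1. Introduction

When the number $p$ of covariates grows exponentially with the sample size $n$, it is common to discard most of them by a marginal criterion before fitting a model. Fan and Lv [1] introduced this approach for linear models, and Fan et al. [2] extended it to additive models through marginal spline fits. Chang et al. [3, 4] used the empirical likelihood ratio of Owen [5] as the criterion, because it studentizes itself and so accommodates heteroscedastic errors. The nonparametric results in [2, 4] require the density of each covariate to be bounded away from zero and infinity.

Zhang et al. [6] proposed a simple variant. They compute one empirical likelihood ratio for each moment $\mathsf E[B_k(X_j)Y]$, where $B_k$ is a B-spline, and rank $X_j$ by the largest ratio. No Gram matrix is inverted. They measure the signal by $\mathsf E|\mathsf E(Y\mid X_j)|$, and their assumptions contain no condition on the design density. In one of their simulation designs the density vanishes at both endpoints. This raises the question of how weak a signal the statistic can detect when the density condition really is absent.

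In this paper we answer that question for equally spaced knots and a bounded response. The lower bound on the density can be dropped at no cost in rate up to a critical smoothness $d_c$, and smoothness beyond $d_c$ does not help in the worst case. For cubic splines, $d_c$ is $3/2$ over arbitrary designs, $3$ over square integrable densities and $5$ over bounded densities. The obstruction is design mass concentrated near a zero, or a close pair of zeros, of the marginal regression. We then remove the obstruction by maximizing over dyadic resolutions.

To compare with earlier rates, let the signal be $n^{-\kappa}$.

- The sure screening theorem of [2] allows $\ln p=o(n^{1-4\kappa-5\kappa/d})$ for an $L_2$ signal.
- For a bounded response and a sup-norm signal, [4] obtains selection consistency when $\ln p=o(n^{1-2\kappa-2\kappa/d})$, with $d$ an integer or $d\le1$.

For a bounded response, and inactive covariates with zero marginal regression, we obtain selection consistency when $\ln p=o(n^{1-2\kappa-\kappa/d})$. With an $L_1$ signal, the multilevel statistic achieves this under every design. With a sup-norm signal, one resolution achieves it under a lower bound on the density alone. In both cases we restrict the Lagrange multiplier in order to control false selections.

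The exponent $d/(2d+1)$ is familiar from sup-norm testing [7], and maximizing local statistics over scales is a standard idea [8, 9]. The closest work we know on irregular designs is that of Kankanala and Zinde-Walsh [10], who derive the null limit and local power of a kernel $U$-statistic under singular designs. Our concern is the worst case over a smoothness class. Our lower bound applies to the statistic of [6] and is not a minimax bound over all procedures. Under regular designs, quadratic statistics can detect smaller integrated signals [11].

Section 2 describes the statistic and states the main results. Section 3 gives the multilevel method. Section 4 constructs the least favorable examples, and Section 5 contains the proofs.

## §2. Marginal Empirical Likelihood under a General Design

### 2.1 Models and Notation

We observe $n$ independent copies $(X_{i1},\dots,X_{ip},Y_i)$ of a vector satisfying
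$$Y=\sum_{j=1}^p m_j(X_j)+\varepsilon,\qquad \mathsf E(\varepsilon\mid X_1,\dots,X_p)=0,\qquad \mathsf E\,m_j(X_j)=0,$$
where $X_j\in[0,1]$. Let $\mathscr M_*=\{j:\mathsf E\,m_j^2(X_j)>0\}$ and $s=|\mathscr M_*|$. Write $\mu_j$ for the law of $X_j$, and $f_j(x)=\mathsf E(Y\mid X_j=x)$.

Fix a degree $l\ge0$, and let $1/h$ be a positive integer. Take knots $0,h,2h,\dots,1$, with the end knots repeated $l+1$ times. The $N=1/h+l$ normalized B-splines $B_1,\dots,B_N$ are nonnegative and sum to one on $[0,1]$. Their supports are intervals of length at most $(l+1)h$.

Write $d=r+\alpha$, with $r\geq 0$ an integer and $0<\alpha\le1$. The class $\mathscr H(d,K)$ consists of the functions with
$$\max_{0\le i\le r}\|f^{(i)}\|_\infty\le K,\qquad |f^{(r)}(x)-f^{(r)}(y)|\le K|x-y|^\alpha .$$

Let $\mathscr D_0$ be the set of all probability measures on $[0,1]$. For $0<\theta\le1$, let $\mathscr D_\theta$ consist of those whose density has $L_{1/(1-\theta)}$ norm at most $\Lambda$, where $\Lambda\ge3$ is fixed. Thus $\mathscr D_1$ is a class of bounded densities. These densities may vanish on sets of positive length.

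Constants $c,C,C_1,\dots$ depend only on $d,K,l,\theta,\Lambda$, and on $c_0$ where it appears. Unnumbered constants may change from line to line.

### 2.2 Marginal Empirical Likelihood Methodology

Put $Z_{ijk}=B_k(X_{ij})Y_i$. In dual form, the empirical likelihood ratio for the hypothesis $\mathsf EZ_{ijk}=0$ is
$$\ell_{jk}(0)=2\sup\Big\{\sum_{i=1}^n\ln(1+\lambda Z_{ijk}):\ 1+\lambda Z_{ijk}>0\text{ for all }i\Big\}.\tag{1}$$
The rule of [6] is
$$\ell_j(0)=\max_k\ell_{jk}(0),\qquad \widehat{\mathscr M}_\gamma=\{j:\ell_j(0)\ge\gamma\}.$$

If exactly one of the $Z_{ijk}$ is nonzero, then (1) is infinite. Without a lower bound on the density, this can happen with probability bounded away from zero for a pure noise covariate. For $|Y|\le1$ we therefore also use
$$\ell_{jk}^\circ=2\max_{|\lambda|\le1/2}\sum_{i=1}^n\ln(1+\lambda Z_{ijk}),\qquad \ell_j^\circ=\max_k\ell_{jk}^\circ,\qquad \widehat{\mathscr M}^\circ_\gamma=\{j:\ell_j^\circ\ge\gamma\}.\tag{2}$$
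Restricting the multiplier is a known device for bounded data; see Honda and Takemura [12]. Clearly $\ell_j^\circ\le\ell_j(0)$. We prove sure screening for the smaller statistic and failure for the larger one, so both conclusions hold for both.

The relevant population quantity is
$$T_h(f,\mu)=\max_k\frac{|\int B_kf\,d\mu|}{(\int B_k\,d\mu)^{1/2}},\qquad 0/0=0 .$$

### 2.3 Main Results

We use the following assumptions.

**A1** $f_j\in\mathscr H(d,K)$ for $j\in\mathscr M_*$.

**A2** $\mathsf E|f_j(X_j)|\ge\epsilon_n$ for $j\in\mathscr M_*$.

**A3** $\mu_j\in\mathscr D_\theta$ for $j\in\mathscr M_*$. This is no restriction when $\theta=0$.

**A4** $|Y|\le1$.

The dependence among the covariates and the form of the heteroscedasticity are arbitrary. Define
$$d_c=\min\Big\{l+1+\theta,\ \frac{3(1+\theta)}{2-\theta},\ \frac{5(2+\theta)}{4-\theta}\Big\},\qquad D=\min(d,d_c).\tag{3}$$

**Table 1** The critical smoothness $d_c$

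| Design | $l=0$ | $l=1$ | $l=2$ | $l\ge3$ |
|---|---|---|---|---|
| arbitrary ($\theta=0$) | 1 | 3/2 | 3/2 | 3/2 |
| square integrable density ($\theta=1/2$) | 3/2 | 5/2 | 3 | 3 |
| bounded density ($\theta=1$) | 2 | 3 | 4 | 5 |

The first result is deterministic.

**Theorem 1** Let $f\in\mathscr H(d,K)$.

(i) For every $\mu\in\mathscr D_\theta$ and every $h$,
$$\int|f|\,d\mu\le C\{h^{-1/2}T_h(f,\mu)+h^D\}.$$

(ii) If $\mu\in\mathscr D_0$ is at least $c_0>0$ times Lebesgue measure, then $\|f\|_\infty\le C\{h^{-1/2}T_h(f,\mu)+h^d\}$.

**Theorem 2** Assume A1–A4. Let $1\le\gamma\le n$ and $1/h=\lceil(n/\gamma)^{1/(2D+1)}\rceil$. There is a constant $C_1$ such that, if $\epsilon_n\ge C_1(\gamma/n)^{D/(2D+1)}$, then
$$\mathsf P\{\mathscr M_*\subset\widehat{\mathscr M}^\circ_\gamma\}\ge1-se^{-\gamma}.\tag{4}$$
Moreover, whatever the laws of the covariates,
$$\mathsf P\{\widehat{\mathscr M}^\circ_\gamma\text{ contains some }j\text{ with }f_j(X_j)=0\text{ a.s.}\}\le Cn^2p\,e^{-\gamma/2}.\tag{5}$$
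If A3 is replaced by the condition on the design in Theorem 1(ii), the same conclusions hold with $d$ in place of $D$ and with $\|f_j\|_\infty\ge\epsilon_n$ in place of A2.

Take $\gamma=8\ln(np)$ and $\epsilon_n=n^{-\kappa}$ with $0\le\kappa<D/(2D+1)$. If the inactive covariates have zero marginal regression, then $\mathsf P\{\widehat{\mathscr M}^\circ_\gamma=\mathscr M_*\}\to1$ whenever
$$\ln p=o(n^{1-2\kappa-\kappa/D}).$$
The next theorem shows that the exponent $D$ cannot be improved.

**Theorem 3** Suppose that $\ln p/\ln n\to\infty$ and $\ln p=o(n)$. Let $h=h_n$ be any deterministic sequence of knot spacings with $\ln p/n\le h\le1/4$. For all large $n$ there is a model with $\mathscr M_*=\{1\}$ that satisfies A1–A4 with
$$\epsilon_n=c(\ln p/n)^{D/(2D+1)}$$
and has the following properties. The covariates $X_2,\dots,X_p$ are independent, uniform and independent of $(X_1,Y)$, and
$$\mathsf P\big\{\#\{j\ge2:\ell_j^\circ>\ell_1(0)\}\ge\sqrt p\,\big\}\to1 .$$

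Thus, however smooth the marginal regressions are and however high the spline degree is, the worst-case signal requirement is at least of order $(\ln p/n)^{3/8}$ over arbitrary designs and $(\ln p/n)^{5/11}$ over bounded densities. The least favorable models depend on $n$.

## §3. Multilevel Screening Method

At one resolution, a B-spline whose support contains a sign change of $f_j$ can average positive against negative signal. Finer B-splines separate the two, but using them everywhere divides a diffuse signal into too many pieces. The following rule uses all resolutions.

**Step 1:** For each integer $m$ with $1\le2^m\le n$, compute $\ell_j^\circ$ from (2) with $h=2^{-m}$.

**Step 2:** Let $\widetilde\ell_j$ be the largest of these values, and select $\widetilde{\mathscr M}_\gamma=\{j:\widetilde\ell_j\ge\gamma\}$.

**Theorem 4** Assume A1, A2 and A4, with arbitrary laws $\mu_j$, any $d>0$ and any $l\ge0$. Let $1\le\gamma\le n$. There is a constant $C_2$ such that, if
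$$\epsilon_n\ge C_2(\gamma/n)^{d/(2d+1)},$$
then (4) and (5) hold for $\widetilde{\mathscr M}_\gamma$.

With $\gamma=8\ln(np)$, the rule uses no knowledge of $d$, $K$ or the design.

**Remark** The positive results extend to unbounded responses at a logarithmic cost. Suppose that $\mathsf P(|Y|>z)\le T_1\exp(-T_2z^\iota)$ for all $z>0$, as in [6]. Let $L_n$ be a sufficiently large multiple of $(\ln n)^{1/\iota}$, and compute (2) from $Y'=L_n^{-1}Y1\{|Y|\le L_n\}$. For large $n$, Theorems 2 and 4 then hold with $\gamma$ replaced by $4L_n^2\gamma\le n$ in the formulas for $h$ and $\epsilon_n$. The proof is at the end of Section 5.

## §4. Examples

These examples are analytic, and the first three are used to prove Theorem 3. Let $h\le1/4$, and write
$$b_k=\int B_kf\,d\mu,\qquad v_k=\int B_k^2\,d\mu .$$
Up to translation and scaling, the B-splines have finitely many shapes. Hence $B_k\ge c$ on the middle half of each knot interval in its support.

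In each example, $\mu\in\mathscr D_\theta$ and $\int f\,d\mu=0$. Also $f\in\mathscr H(d,K)$ and $|f|\le1$ once the parameter $\eta>0$ is smaller than a constant.

**Example 5** (A diffuse signal) Let $\mu$ be uniform and $f(x)=\eta\epsilon(x-1/2)$, with $0<\epsilon\le1$. Then
$$\int|f|\,d\mu=\eta\epsilon/4,\qquad v_k\ge ch,\qquad b_k^2/v_k\le C\eta^2\epsilon^2h .$$

**Example 6** (An oscillating signal) Let $\psi$ be the $(l+1)$st derivative of a nonzero smooth function with compact support in $(0,1)$, extended with period one. Let $\mu$ be uniform and $f(x)=\eta h^d\psi(x/h)$. On each knot interval, $f$ is orthogonal to the polynomials of degree at most $l$. Therefore
$$\int|f|\,d\mu=c\eta h^d,\qquad v_k\ge ch,\qquad b_k=0 .$$

**Example 7** (Mass near a cluster of zeros) Fix an integer $q\ge1$, and let $0<\delta\le h/4$. Let $\mu$ put mass $\delta^\theta/2$ uniformly on $[h/2-\delta,h/2+\delta]$, and the remaining mass uniformly on $[1/2,1]$. Its density has $L_{1/(1-\theta)}$ norm at most $1/2+2\le\Lambda$.

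Fix a smooth function $\chi$ equal to one on $[0,1/4]$ and to zero on $[1/2,1]$. With $P_q$ the Legendre polynomial of degree $q$, put
$$f(x)=\eta\,\delta^qP_q\Big(\frac{x-h/2}{\delta}\Big)\chi(x).$$
The polynomial $\delta^qP_q((x-h/2)/\delta)$ has bounded coefficients, so the Hölder norm of $f$ is at most $C\eta$.

On $[0,h]$, each $B_k$ is a polynomial in $x/h$ with bounded coefficients. Expand it about $h/2$. By orthogonality, the terms of degree less than $q$ contribute nothing to $b_k$. Hence $|b_k|\le C\eta\delta^{q+\theta}(\delta/h)^q$, and $b_k=0$ if $q>l$.

If the support of $B_k$ contains $[0,h]$, then $v_k\ge c\delta^\theta$. Otherwise $b_k=0$, and $v_k$ is zero or at least $ch$, because $1/2$ is a knot or the midpoint of a knot interval. So every nonzero $v_k$ is at least $c\delta$, and
$$\int|f|\,d\mu=c\eta\delta^{q+\theta},\qquad b_k^2/v_k\le C\eta^2\delta^{4q+\theta}h^{-2q}.\tag{6}$$
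The three terms in (3) come from $q=l+1$, $q=1$ and $q=2$.

This example also shows that Theorem 2 of [6] needs further assumptions. Take $l=3$, $d=4$ and $\kappa=2/5$ in the notation of that paper. Its conditions give $N\asymp n^{4/45}$ and admit signals of order $h^4$. Use $\theta=0$, $q=1$ and $\delta\asymp h^4$ in (6). Then $nb_k^2/v_k\le Cnh^{14}\to0$. For $Y\in\{-1,1\}$ with regression $f$, Lemma 9(iii) below gives $\mathsf P\{\ell_1(0)<40\ln n\}\to1$. The threshold in that theorem, however, grows as a power of $n$.

**Example 8** (Quantile knots) Placing the interior knots at the population quantiles of orders $h,2h,\dots$ does not remove the difficulty. Put mass $h/2$ uniformly on $[0,1/4]$ and the rest uniformly on $[1/2,1]$. Then all interior knots exceed $1/2$. The function $f(x)=\eta P_{l+1}(8x-1)\chi(x)$ has all B-spline moments equal to zero, while $\int|f|\,d\mu=c\eta h$. For such knots the exponent in Theorem 1(i) cannot exceed one, even over bounded densities.

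## §5. Proofs

**Lemma 9** Let $Z_i=B(X_i)Y_i$ be independent and identically distributed, with $0\le B\le1$ and $|Y_i|\le1$. Put $b=\mathsf EZ_1$, $v=\mathsf EZ_1^2$ and $w=\mathsf EB(X_1)$. Define $\ell$ and $\ell^\circ$ as in (1) and (2), and let $\gamma>0$.

(i) If $w>0$ and $b^2\ge16w\gamma/n$, then $\mathsf P(\ell^\circ<\gamma)\le e^{-\gamma}$.

(ii) If $|b|\le1/n$, then $\mathsf P(\ell^\circ\ge\gamma)\le(n+1)e^{2-\gamma/2}$.

(iii) If $nv\ge9\gamma$ and $b^2\le v\gamma/(64n)$, then $\mathsf P(\ell\ge\gamma)\le3e^{-\gamma/40}$.

**Proof** Write $L(\lambda)=\prod_i(1+\lambda Z_i)$.

(i) We have $|b|\le w$ and $v\le w$. Take $\lambda=b/(4w)$. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$,
$$\mathsf E(1+\lambda Z_1)^{-1}\le1-b^2/(8w).$$
Markov's inequality for $1/L(\lambda)$ gives $\mathsf P(\ell^\circ<\gamma)\le\exp\{\gamma/2-nb^2/(8w)\}\le e^{-\gamma}$.

(ii) On $[-1/2,1/2]$ we have $\mathsf EL(\lambda)\le e$ and $|(\ln L)'|\le2n$. If $\ell^\circ\ge\gamma$, then $L\ge e^{\gamma/2-1}$ at one of $n+1$ equally spaced points. Apply Markov's inequality at each point.

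(iii) Put $S=\sum Z_i$ and $V=\sum Z_i^2$. The Chernoff and Bernstein inequalities give
$$\mathsf P(V<nv/2)\le e^{-nv/8},\qquad \mathsf P\{|S-nb|>\sqrt{nv\gamma}/4\}\le2e^{-\gamma/40}.$$
Outside these events, $|S|\le\frac38\sqrt{nv\gamma}\le V/4$. For $u>-1$ we have $\ln(1+u)\le u-u^2/\{2(1+|u|)\}$. So every admissible $\lambda$ satisfies
$$\ln L(\lambda)\le|\lambda||S|-\frac{\lambda^2V}{2(1+|\lambda|)}.$$
The right side is nonpositive for $|\lambda|\ge1$ and at most $S^2/V$ for $|\lambda|\le1$. Hence $\ell\le2S^2/V\le9\gamma/16$. □

The next lemma is an elementary relative of the estimates for roots of smooth functions in [13].

**Lemma 10** Let $g\in\mathscr H(\beta,K)$, $\beta>1$, on an interval of length at most three. Let $I_1,\dots,I_m$ be nondegenerate closed subintervals with disjoint interiors, each containing a zero of $g$. Then
$$\sum_{i=1}^m\sup_{I_i}|g'|^{1/(\beta-1)}\le C(\beta,K).$$

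**Proof** Let $r'=\lceil\beta\rceil-1$. Order the intervals and group them into consecutive blocks of $2r'+2$. The convex hull $J$ of a complete block contains at least $r'+1$ distinct zeros. By Rolle's theorem, each of $g',\dots,g^{(r')}$ vanishes somewhere in $J$.

Thus $|g^{(r')}|\le K|J|^{\beta-r'}$ on $J$, and repeated integration gives $|g'|\le K|J|^{\beta-1}$. The block contributes at most $C|J|$, and the hulls have disjoint interiors. The incomplete block contributes at most a constant, since $|g'|\le K$. □

For Lemmas 11 and 12, extend $f\in\mathscr H(d,K)$ to $[-1,2]$ by its Taylor polynomials of degree $r$ at $0$ and $1$. This changes $K$ by at most a constant factor.

**Lemma 11** There is a constant $C_0$ with the following property. If $C_0h\le1/2$, then each $z\in[0,1]$ has a radius $\rho\in[8(l+2)h,C_0h]$ for which one of two alternatives holds on $U_z=[z-\rho,z+\rho]$.

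(a) $|f|\le Ch^d$ on $U_z$. We call $z$ *flat*.

(b) For some $q\in\{0,\dots,r\}$, the coefficient $a_q=f^{(q)}(z)/q!$ is nonzero, and $F(u)=f(z+\rho u)/(a_q\rho^q)$ satisfies
$$\max_{0\le i\le q}\ \sup_{|u|\le1}\Big|\frac{d^i}{du^i}\{F(u)-u^q\}\Big|\le\tfrac12\,4^{-r}.\tag{7}$$
We say that $z$ has *type $q$*, and put $M_z=|a_q|\rho^q$.

**Proof** Put $a_i=f^{(i)}(z)/i!$, and fix a large constant $A\ge8(l+2)$. At each radius $t=A^mh$, $0\le m\le2r+4$, record the largest exponent that attains
$$\max\{|a_0|,|a_1|t,\dots,|a_r|t^r,t^d\}.$$
This exponent is nondecreasing in $m$ and takes at most $r+2$ values. It is therefore the same at three consecutive radii. Let $\rho$ be the middle one.

If the exponent is $d$, Taylor's theorem gives (a). If it is $q\le r$, comparison at the radii $\rho/A$ and $A\rho$ gives
$$|a_i|\rho^i\le M_z/A\quad(i\ne q),\qquad \rho^d\le A^{-\alpha}M_z .$$
By Taylor's theorem, the left side of (7) is then at most $CA^{-\alpha}$, with $C$ independent of $A$. Choose $A$ large enough and set $C_0=A^{2r+3}$. □

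We fix one radius and one alternative for each $z$. In case (b), inequality (7) has the following consequences on $[-1,1]$:

- $|F|\le2$, and $|F(u)|\ge\frac124^{-r}$ when $|u|\ge1/4$.
- $F^{(q)}\ge1/2$, so $F$ has at most $q$ zeros.
- If $q\ge1$, then $F^{(q-1)}$ has a zero.

For $q\ge1$, the bound $F^{(q)}\ge1/2$ and the van der Corput sublevel estimate [14] give
$$|\{u\in[-1,1]:|F(u)|\le t\}|\le Ct^{1/q}\qquad(t>0).\tag{8}$$

Define $\mathscr K_z=\{k:\operatorname{supp}B_k\subset U_z\}$ and
$$\phi_z=\sum_{k\in\mathscr K_z}B_k,\qquad w_z=\int\phi_z\,d\mu,\qquad e_z=\int|f|\phi_z\,d\mu .$$
Note that $|\mathscr K_z|\le C$. We abbreviate $T_h(f,\mu)$ to $T$.

**Lemma 12** If $z$ has type $q$ with $1\le q\le l$, then for every $\mu\in\mathscr D_0$,
$$\int f^2\phi_z\,d\mu\le CM_zTw_z^{1/2}.$$

**Proof** We construct a spline that changes sign exactly where $f$ does. Use the coordinate $u=(x-z)/\rho$. Let $u_1,\dots,u_{q'}$ be the points where $F$ changes sign. Then $q'\le q$ and $|u_i|<1/4$.

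Put $W(u)=\prod_{i\le q'}(u-u_i)$. Since $F(1)>0$, we have $FW\ge0$ on $[-1,1]$. The interpolation remainder formula gives $F(u)=F^{(q')}(\bar u)W(u)/q'!$ for some $\bar u\in[-1,1]$. Hence $|F|\le C|W|$.

As $q'\le l$, we may write $W=\sum_kc_kB_k$ on $[0,1]$. By the polar form representation [15], $c_k$ is the average of
$$\prod_{i\le q'}(t_{k,\pi(i)}-u_i)$$
over the injections $\pi:\{1,\dots,q'\}\to\{1,\dots,l\}$. Here $t_{k,1},\dots,t_{k,l}$ are the middle $l$ of the $l+2$ knots of $B_k$, in the coordinate $u$. It follows that $|c_k|\le2^q$ for $k\in\mathscr K_z$. If the support of $B_k$ lies in $\{u\ge1/2\}$ or in $\{u\le-1/2\}$, then $c_k$ has the sign of $W$ there and $|c_k|\ge4^{-q}$.

Set $S=\sum_{k\in\mathscr K_z}c_kB_k$. Each support has length at most $1/8$ in the coordinate $u$. At points of $[0,1]$ there are therefore three cases.

- If $|u|\le3/4$, then $S=W$ and $\phi_z=1$.
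- If $3/4<|u|\le1$, then $S\operatorname{sgn}W\ge4^{-q}\phi_z$.
- If $|u|>1$, then $S=\phi_z=0$.

In each case $FS\ge cF^2\phi_z$. Consequently,
$$\int f^2\phi_z\,d\mu\le CM_z\Big|\int fS\,d\mu\Big|\le CM_zT\sum_{k\in\mathscr K_z}\Big(\int B_k\,d\mu\Big)^{1/2}\le CM_zTw_z^{1/2}.\qquad\square$$

**Proof of Theorem 1** Both claims are trivial if $C_0h>1/2$, so assume $C_0h\le1/2$.

*Reduction to neighborhoods of zeros.* Let $\mathscr Z$ be a maximal $h$-separated subset of the zeros of $f$ in $[0,1]$. Then $|\mathscr Z|\le2/h$, and the intervals $U_z$, $z\in\mathscr Z$, can be split into a bounded number of disjoint families. By (7), no zero has type $0$.

If the support of $B_k$ contains a zero of $f$, then $k\in\mathscr K_z$ for some $z\in\mathscr Z$. For every other $k$ we have $\int B_k|f|\,d\mu=|\int B_kf\,d\mu|$. Since $\sum_kB_k=1$, the Cauchy–Schwarz inequality gives
$$\int|f|\,d\mu\le N^{1/2}T+\sum_{z\in\mathscr Z}e_z .\tag{9}$$
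The flat points contribute at most $Ch^d\sum_z\mu(U_z)\le Ch^d$.

*A summation bound.* Fix $1\le q\le r$. From now on, sums run over the points of $\mathscr Z$ of type $q$. Put $\tau_z=|f^{(q)}(z)|^{1/(d-q)}$. Each $U_z$ contains a zero of $f^{(q-1)}$. Applying Lemma 10 to this function on each disjoint family gives
$$\sum\tau_z\le C,\qquad\text{while}\qquad M_z\le Ch^q\tau_z^{d-q}.\tag{10}$$

There are also numbers $\sigma_z\geq 0$ such that
$$\sum\sigma_z\le C,\qquad \mu(E)\le C|E|^\theta\sigma_z^{1-\theta}\quad\text{for Borel }E\subset U_z,\tag{11}$$
where a zeroth power is read as one. For $\theta=0$ take $\sigma_z=\mu(U_z)$, and for $\theta=1$ take $\sigma_z=h$. Otherwise take $\sigma_z=\int_{U_z}g^{1/(1-\theta)}$, where $g$ is the density, and use Hölder's inequality.

For fixed $\zeta_1,\zeta_2\ge0$ it follows that
$$\sum\tau_z^{\zeta_1}\sigma_z^{\zeta_2}\le Ch^{-(1-\zeta_1-\zeta_2)_+}.\tag{12}$$
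When $\zeta_1+\zeta_2\le1$, this is Hölder's inequality for at most $2/h$ terms. Otherwise, use the boundedness of $\tau_z$ and $\sigma_z$ to decrease the exponents until their sum is one.

*Types $q>l$.* We have $e_z\le2M_z\mu(U_z)$. By (10)–(12),
$$\sum e_z\le Ch^{q+\theta}\sum\tau_z^{d-q}\sigma_z^{1-\theta}\le Ch^{\min(d,\,q+\theta)}\le Ch^D.\tag{13}$$

*Types $q\le l$.* Discard the terms with $e_z=0$, and define $y_z>0$ by $e_z=M_zy_z^qw_z$. The Cauchy–Schwarz inequality and Lemma 12 give $e_z^2\le CM_zTw_z^{3/2}$, that is,
$$M_zy_z^{2q}w_z^{1/2}\le CT.\tag{14}$$
By Markov's inequality, at least half the mass of $\phi_z\,d\mu$ lies in $\{x\in U_z:|f(x)|\le2M_zy_z^q\}$. By (8), this set has length at most $Chy_z$. Hence (11) gives
$$w_zy_z^{-\theta}\le Ch^\theta\sigma_z^{1-\theta}.\tag{15}$$

Put
$$\beta=\frac{2(q+\theta)}{4q+\theta}\in(0,1),\qquad \xi=1-\frac\beta2=\frac{3q}{4q+\theta}.$$
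Then $2q\beta-\theta\xi=q$. By (14), (15) and (10),
$$e_z=M_z^{1-\beta}\big(M_zy_z^{2q}w_z^{1/2}\big)^\beta\big(w_zy_z^{-\theta}\big)^\xi\le CT^\beta h^{q(1-\beta)+\theta\xi}\tau_z^{\zeta_1}\sigma_z^{\zeta_2},$$
where $\zeta_1=(d-q)(1-\beta)$ and $\zeta_2=(1-\theta)\xi$. The condition $\zeta_1+\zeta_2\le1$ reads $(d-q)(2q-\theta)+3q(1-\theta)\le4q+\theta$. This is equivalent to
$$d\le d_q:=\frac{(2q+1)(q+\theta)}{2q-\theta}.$$

Now sum by (12). If $d\le d_q$, the resulting exponent of $h$ is
$$q(1-\beta)+\theta\xi-1+\zeta_1+\zeta_2=d(1-\beta)-\beta/2 .$$
If $d>d_q$, it is $q(1-\beta)+\theta\xi=d_q(1-\beta)-\beta/2$. In both cases,
$$\sum e_z\le C(h^{-1/2}T)^\beta\big(h^{\min(d,d_q)}\big)^{1-\beta}\le C\{h^{-1/2}T+h^{\min(d,d_q)}\}.\tag{16}$$

The numbers $d_1$ and $d_2$ are the last two terms in (3). Moreover,
$$d_q=q+\theta+(1+\theta)\frac{q+\theta}{2q-\theta},$$
and the last fraction lies in $[1/2,1]$ for $q\ge2$. For $q\ge3$ this gives $d_q-d_2\ge1-(1+\theta)/2\ge0$. So $\min(d,d_q)\ge D$ for every $q$. Part (i) follows from (9), (13) and (16).

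*Part (ii).* Apply Lemma 11 at an arbitrary $z\in[0,1]$. If $z$ is flat, then $|f(z)|\le Ch^d$. Otherwise, one of $[z-\rho,z-\rho/4]$ and $[z+\rho/4,z+\rho]$ lies in $[0,1]$. It contains the support of some $B_k$, on which $f$ has constant sign and $|f|\ge cM_z$. Hence
$$T\ge cM_z\Big(\int B_k\,d\mu\Big)^{1/2}\ge cM_zh^{1/2}.$$
Since $|f(z)|\le2M_z$, the claim follows. □

**Proof of Theorem 2** Put $h_0=(\gamma/n)^{1/(2D+1)}$, so that $h_0/2\le h\le h_0$. For $j\in\mathscr M_*$ and large $C_1$, Theorem 1(i) gives
$$T_h(f_j,\mu_j)\ge(h_0/2)^{1/2}(C_1/C-1)h_0^D\ge4(\gamma/n)^{1/2}.$$
Apply Lemma 9(i) to the maximizing B-spline and sum over $j\in\mathscr M_*$ to obtain (4). Since $N\le n+l$, Lemma 9(ii) and a union bound give (5). For the last assertion, use Theorem 1(ii) in the same way. □

**Proof of Theorem 3** Let $\gamma=c_1\ln p$ with $c_1$ a small constant, and put $h_0=(\gamma/n)^{1/(2D+1)}\to0$.

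*The active covariate.* Choose $(\mu,f)$ as follows.

- If $h\le h_0$, use Example 5 with $\epsilon=h_0^D$.
- If $h>h_0$ and $D=d$, use Example 6.
- If $h>h_0$ and $D<d$, use Example 7. Take $q=l+1$, $1$ or $2$, according to which term attains the minimum in (3), and take $\delta=\frac14h_0^{D/(q+\theta)}$. Since $D\ge q+\theta$, we have $\delta\le h/4$.

In every case,
$$\int|f|\,d\mu\ge c\eta h_0^D,\qquad b_k^2\le C\eta^2h_0^{2D+1}v_k=C\eta^2v_k\gamma/n.\tag{17}$$
In the third case, $b_k=0$ if $q=l+1$. If instead $D=d_q$, the second bound follows from (6) and the identity
$$\frac{(4q+\theta)d_q}{q+\theta}-2q=2d_q+1 .$$
Fix $\eta$ small enough for the examples to apply and for $C\eta^2\le1/64$ in (17).

In the first two cases, $nv_k\ge cnh\ge c\gamma/c_1$. In the third, each nonzero $v_k$ satisfies $nv_k\ge cnh_0^D=c\gamma h_0^{-D-1}$. So for small $c_1$ and large $n$, each $v_k$ is zero or at least $9\gamma/n$.

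Let $X_1\sim\mu$, and let $Y\in\{-1,1\}$ have $\mathsf E(Y\mid X_1)=f(X_1)$. Let the other covariates be independent uniform variables, independent of $(X_1,Y)$. This is an additive model satisfying A1–A4 with the stated $\epsilon_n$, and $Y$ is a fair sign. If $v_k=0$, then $\ell_{1k}(0)=0$ almost surely. Lemma 9(iii) therefore gives
$$\mathsf P\{\ell_1(0)\ge\gamma\}\le3Ne^{-\gamma/40}\to0.\tag{18}$$

*The noise covariates.* We bound their tail from below by a change of measure. The first B-spline has support $[0,h]$. Put $\psi=B_1-\int_0^1B_1\,dx$ and $\sigma^2=\int_0^1\psi^2\,dx$. Then $|\psi|\le1$ and $ch\le\sigma^2\le h$. Set
$$\lambda=4(\gamma h/n)^{1/2}/\sigma^2 .$$
Since $nh\ge\ln p$, we have $\lambda\le C\sqrt{c_1}\le1/2$ for small $c_1$.

Under a new law $\mathsf Q$, keep the $Y_i$ as fair signs, and give $X_{i2}$ the conditional density $1+\lambda Y_i\psi(x)$, independently over $i$. Then $X_{i2}$ is still uniform, and
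$$\mathsf E_{\mathsf Q}B_1(X_{i2})Y_i=\lambda\sigma^2=4(\gamma h/n)^{1/2}.$$
By Lemma 9(i), the event $G=\{\ell_2^\circ\ge\gamma\}$ has $\mathsf Q(G)\ge1-e^{-\gamma}$. Write $\mathbf Y=(Y_1,\dots,Y_n)$, which has the same law under $\mathsf P$ and $\mathsf Q$. With probability at least $1-2e^{-\gamma}$ we have $\mathsf Q(G\mid\mathbf Y)\ge1/2$.

Given $\mathbf Y$, the Kullback–Leibler divergence of $\mathsf Q$ from $\mathsf P$ for $(X_{i2})_{i\le n}$ is at most $n\lambda^2\sigma^2\le C_3\gamma$. By the data processing inequality,
$$C_3\gamma\ge\mathsf Q(G\mid\mathbf Y)\ln\frac1{\mathsf P(G\mid\mathbf Y)}-\ln2 .$$
If $c_1\le1/(8C_3)$, then with probability tending to one,
$$\mathsf P(G\mid\mathbf Y)\ge\tfrac14e^{-2C_3\gamma}\ge\tfrac14p^{-1/4}.$$
Given $\mathbf Y$, the statistics $\ell_2^\circ,\dots,\ell_p^\circ$ are independent and identically distributed. By Chebyshev's inequality, at least $\sqrt p$ of them reach $\gamma$ with probability tending to one. Together with (18), this proves the theorem. □

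**Proof of Theorem 4** Fix $j\in\mathscr M_*$, and write $f$, $\mu$, $\epsilon$ for $f_j$, $\mu_j$, $\epsilon_n$. Note that $\epsilon\le K$. We cover the set $E=\{x\in[0,1]:|f(x)|\ge\epsilon/2\}$ by B-splines that avoid the zeros of $f$, in the manner of a Whitney decomposition.

Let $\Delta(x)$ be the distance from $x$ to the zero set of $f$ in $[0,1]$, with $\Delta\equiv1$ if that set is empty. For $x\in E$,
$$\Delta(x)\ge\{\epsilon/(2K)\}^{1/\min(d,1)}\ge4(l+1)/n,\tag{19}$$
provided $C_2$ is large. Let $m(x)$ be the integer $m$ with
$$2(l+1)2^{-m}\le\Delta(x)<4(l+1)2^{-m}.$$
By (19), $1\le2^{m(x)}\le n$. Let $\mathscr F$ be the set of B-splines that, for some $x\in E$, have spacing $2^{-m(x)}$ and are positive at $x$. Then $\sum_{B\in\mathscr F}B\ge1$ on $E$.

If $B\in\mathscr F$ has spacing $2^{-m}$, then on its support
$$(l+1)2^{-m}\le\Delta\le6(l+1)2^{-m}.$$
So $f$ has constant sign on that support. Also, at most three spacings occur at any point, and therefore $\sum_{B\in\mathscr F}B\le3$.

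We claim that $|\mathscr F|\le C\epsilon^{-1/d}$. This is clear if $f$ has no zero. Otherwise, consider the components $I$ of $\{x\in[0,1]:f(x)\ne0\}$ that meet $E$. By (19) there are finitely many. The points $x\in E\cap I$ with $m(x)=m$ lie within $4(l+1)2^{-m}$ of an endpoint of $I$. Thus each value of $m$ contributes at most $C$ B-splines for this component. It remains to count the values of $m$, using $\Delta\le|I|$ on $I$.

If $d\le1$, then (19) shows that there are at most $2+\log_2R_I\le CR_I$ values, where $R_I=|I|(2K/\epsilon)^{1/d}\ge1$. Summing over $I$ proves the claim.

If $d>1$, put $G_I=\sup_I|f'|$. Then $\Delta\ge\epsilon/(2G_I)$ on $E\cap I$. There are at most $2+\log_2R_I\le CR_I^{1/d}$ values, where now $R_I=2G_I|I|/\epsilon\ge1$. By Hölder's inequality and Lemma 10,
$$\sum_I(G_I|I|)^{1/d}\le\Big(\sum_IG_I^{1/(d-1)}\Big)^{(d-1)/d}\Big(\sum_I|I|\Big)^{1/d}\le C .$$
This proves the claim in the remaining case.

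Let $\widetilde T$ be the maximum of $T_{2^{-m}}(f,\mu)$ over $1\le2^m\le n$. Then
$$\frac\epsilon2\le\int_E|f|\,d\mu\le\sum_{B\in\mathscr F}\Big|\int Bf\,d\mu\Big|\le\widetilde T\,(3|\mathscr F|)^{1/2}\le C\widetilde T\epsilon^{-1/(2d)}.$$
For large $C_2$ this gives $\widetilde T\ge4(\gamma/n)^{1/2}$, and Lemma 9(i) yields (4). The rule uses at most $Cn$ B-splines for each covariate, so Lemma 9(ii) yields (5). □

**Proof of the Remark** Choose $L_n\ge1$ of the stated order so that $\mathsf E|Y|1\{|Y|>L_n\}\le n^{-2}$. The deterministic parts of the preceding proofs do not use A4. For each active $j$ they provide a B-spline $B$ with $w=\mathsf EB(X_j)>0$ for which $b=\mathsf EB(X_j)Y$ satisfies
$$|b|\ge8L_n(w\gamma/n)^{1/2}.$$
Since $|b|\le Kw$, this implies $|b|\ge64/(Kn)\ge2n^{-2}$ for large $n$. Hence
$$|\mathsf EB(X_j)Y'|\ge|b|/(2L_n)\ge4(w\gamma/n)^{1/2},$$
and Lemma 9(i) applies. If $f_j(X_j)=0$ almost surely, then $|\mathsf EB(X_j)Y'|\le n^{-2}$ for every B-spline $B$, and Lemma 9(ii) applies. □
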